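# One Person, One Vote in Unbalanced Hierarchical Voting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical voting game, voters decide how their constituency votes, and the constituencies then vote in a council. A problem going back to Penrose is to give all voters the same Banzhaf power. The usual approach fixes simple majority rule in the constituencies and tunes the council, which fails for some populations. We instead allow unbalanced local quotas, with a fractional quota settled by lot at one borderline vote count.

For every division of $N$ voters into constituencies, we construct a weighted council and local quotas under which motions pass with probability $1/2$ and all voters have exactly the same power. This power is within an absolute constant factor of a voter's power in a referendum. When all constituencies are large and each holds a vanishing share of the population, it is $(2/\pi-o(1))/\sqrt N$, which no two-tier rule can asymptotically exceed, even on average. If the smallest constituency has $n_{\min}\gg\log N$ voters, ordinary integer quotas give equality up to relative error $O(\sqrt{\log N/n_{\min}})$. We also show that an existing council need not be replaced. Under any hierarchy of weighted games without dummies, local quotas alone can produce any positive ratios between the powers of voters in different constituencies.

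**Keywords:** Banzhaf Power Index, Hierarchical Voting Games, Inverse Power Problem, Social Choice

## 1 Introduction

A federation that promises "one person, one vote" must reconcile that promise with constituencies of different sizes. The Banzhaf power index (BPI) makes the promise precise: if everyone votes by tossing a fair coin, then all voters should be equally likely to decide the outcome. Real institutions can be far from this standard. Banzhaf found that voters' powers under the US electoral college differed by a factor of more than three [3].

The classical remedy is due to Penrose [15]. Under simple majority rule, a voter in a constituency of size $n$ has local power of order $1/\sqrt n$. The constituency should therefore have power proportional to $\sqrt n$ in the council. What remains is an inverse problem: find a council with those powers.

This problem may have no solution, even approximately, as Alon and Edelman showed for targets concentrated on a few players [1]. Its exact version for weighted councils is NP-hard [7], and approximation algorithms such as [5] have additive error, which may exceed the entire power of a small constituency. Weights proportional to the target work asymptotically in some cases [11] but not in others [12]. The best-known proposal, the Jagiellonian Compromise [18], rests on numerical evidence and a Gaussian heuristic. In his analysis of it, Grimmett [8] identifies two goals: the ratios of voters' powers should be near one, and the powers should be large.

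That approach takes local majority rule as given. Randolph, Goktas, and Greenwald [17] point out that the familiar product formula for BPI relies on *balance*, the property that a coalition wins exactly when its complement loses. In their formula for unbalanced games, a voter's power depends on the number of winning coalitions in every other constituency. For them, this dependence is a computational cost. We use it as a design tool.

**Contributions.** We show that small departures from local majority rule meet both of Grimmett's goals, for all populations. Exact statements use real-valued local quotas, which call for a lot at a single borderline count. Rounding them gives deterministic games, with relative error governed by
$$\delta=\sqrt{\ln(2N)/n_{\min}},$$
where $N$ is the number of voters and $n_{\min}$ is the size of the smallest constituency.

Our main theorem constructs a weighted council and local quotas that meet any target distribution of power exactly. For the equal-power target, the common BPI is within an absolute constant factor of the BPI in a referendum. If all constituencies are large and none is dominant, it is asymptotically the largest average BPI of any two-tier game. In that regime, equality costs nothing to first order. The construction can be carried out to any accuracy in randomized polynomial time.

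Our second result concerns a council that cannot be changed. We show that local quotas can meet every target whenever the council's losing coalitions form a non-contractible simplicial complex. This holds for every hierarchy of weighted games without dummies, of any depth. Table 1 summarizes the consequences for equal power.

| Council | Constituencies | Common BPI | Relative error with integer quotas |
|---|---|---|---|
| Designed, weighted | arbitrary | $\Omega(1/\sqrt N)$, the optimal order | $O(\delta)$ |
| Designed, weighted | all large, none dominant | $\ge(2/\pi-\varepsilon)/\sqrt N$, with $2/\pi$ optimal | $O_\varepsilon(\delta)$ |
| Given weighted hierarchy, no dummies | arbitrary | $\ge 1/\sqrt{8mN}$ | $O(m\delta)$ |

*Table 1: Equal power with $m$ constituencies and passage probability $1/2$. The rounding bounds apply when they are small.*

Dhar, Mittal, and Thomas [6] determine which electorate sizes admit a balanced game with equal powers, but they prescribe no constituencies. Kurz, Maaser, and Napel [10] study equal representation in a median-voter model, where the Shapley–Shubik index arises. We consider only BPI. We know of no earlier work that uses local quotas to solve the inverse problem.

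We begin with notation for voting games and the formula for BPI in unbalanced hierarchies. We then treat designed councils, followed by given councils. Complete proofs are in the supplementary material after the references.

## 2 Voting Games

A **voting game** on players $[m]=\{1,\dots,m\}$ is a monotone function $v:2^{[m]}\to\{0,1\}$ with $v(\emptyset)=0$ and $v([m])=1$. A coalition $S$ is **winning** if $v(S)=1$, and **losing** otherwise. A **swing** of player $j$ is a losing coalition $S$ for which $S\cup\{j\}$ wins. A **dummy** is a player with no swing.

The game is **weighted** if there are positive weights $w_j$ and a quota $\theta$ such that $S$ wins exactly when $\sum_{j\in S}w_j\ge\theta$.

### 2.1 Hierarchical Voting Games

A **hierarchical voting game** is a rooted tree in which each internal node applies a voting game to the votes of its children. It is **hierarchical weighted** if all these games are weighted.

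**Constituencies and councils.** There are $m$ disjoint **constituencies**, of sizes $n_1,\dots,n_m\ge1$, with total $N$, minimum $n_{\min}$, and maximum $n_{\max}$. Each approves or rejects a motion. A voting game $v$ on $[m]$, the **council**, then decides whether it passes. The council may itself be hierarchical.

**Local quotas.** Constituency $j$ has a real **local quota** $q_j\in[0,n_j+1]$. If $X_j$ of its voters vote yes, it approves with probability
$$\min\{1,\max\{0,X_j-q_j+1\}\}.$$
For integer $q_j$, this is the ordinary rule $X_j\ge q_j$. Otherwise, an independent lot is drawn when $X_j=\lfloor q_j\rfloor$, and only then. In either case, all voters of a constituency are treated identically.

## 3 Banzhaf Power Index

Let all voters vote yes independently with probability $1/2$. The **BPI** of a voter is the probability that changing their vote changes the outcome, with all other votes and all lots held fixed. We write $\beta_j$ for the BPI of a voter in constituency $j$.

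Let $p_j$ be the probability that constituency $j$ approves. As $q_j$ increases from $0$ to $n_j+1$, $p_j$ decreases continuously and strictly from $1$ to $0$. Choosing quotas is thus the same as choosing $p\in[0,1]^m$. The **passage probability** is Owen's multilinear extension [13],
$$F(p)=\sum_{S\subseteq[m]}v(S)\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j).$$

Let $h_n(p)$ be a voter's BPI within a constituency of size $n$ that approves with probability $p$. By independence,
$$\beta_j=h_{n_j}(p_j)\,\partial_jF(p).\tag{1}$$
For integer quotas, this is the decomposition of [17] in probabilistic form.

**Lemma 1.** *The function $h_n$ has the following properties.*

*(a) It is concave, piecewise linear, symmetric about $1/2$, zero at $0$ and $1$, and positive in between. Its maximum $\gamma(n)=h_n(1/2)$ satisfies $1/\sqrt{2n}\le\gamma(n)\le1/\sqrt n$ and $\gamma(n)\sim\sqrt{2/(\pi n)}$.*

*(b) If $p\le1/2$ and $0<t\le1$, then $t\,h_n(p)\le h_n(tp)\le2\sqrt t\,h_n(p)$.*

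*(c) For $0<p\le 1$, we have $h_n(p)\le p\sqrt{8\ln(1/p)/n}$.*

Put $\gamma_j=\gamma(n_j)$ and $H_j=h_{n_j}/\gamma_j$, so that $H_j(1/2)=1$. The Efron–Stein inequality and the bound $H_j(p)\ge2\min\{p,1-p\}$ give
$$F(1-F)\le\sum_jp_j(1-p_j)\,\partial_jF\le\frac12\sum_jH_j(p_j)\,\partial_jF.\tag{2}$$

A **target** is a vector $\tau$ with positive entries, and a game **meets** it if $\beta$ is a positive multiple of $\tau$. Let $a$ be the Euclidean unit vector proportional to $(\tau_j/\gamma_j)_j$. By (1), meeting the target means that
$$H_j(p_j)\,\partial_jF(p)=\lambda a_j\quad\text{for all }j,\tag{3}$$
for some $\lambda>0$. We call $\lambda$ the **efficiency**. Equal power is the target $\tau=(1,\dots,1)$.

**A federation of two.** Suppose the constituencies have 40,000 and 10,000 voters and use majority rule. Every council either ignores one constituency or treats the two symmetrically. In the latter case, a voter in the smaller one has about twice the power of a voter in the larger.

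Now require both to approve, with local quotas 19,973 and 4,954. In the normal approximation, motions pass with probability $0.50$ and the two BPIs are $0.00316$ and $0.00315$. A referendum would give $0.00357$. Moving each quota by fewer than fifty votes has all but removed the inequality.

## 4 Equal Power with a Designed Council

Equality alone is easy to obtain: requiring all $N$ voters to agree gives each of them power $2^{1-N}$. The difficulty is to obtain equality while votes still matter.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all constituency sizes and every target, there are a weighted council with integer weights at most $Cm$, and real local quotas, such that the passage probability is $1/2$ and the target is met exactly, with efficiency*
$$\lambda\ \ge\ \frac{(1-\varepsilon)\sqrt{2/\pi}}{\sqrt{1+C\|a\|_\infty^2}}.$$

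The construction has three parts. First, we take weights proportional to $a$, but impose a slowly decreasing floor on them. A constituency lifted to the floor is given a stricter quota, which offsets its extra weight. If the expected number of approving constituencies is then small, we use a unanimity council instead. Second, we perturb the weights at random. This removes the arithmetic coincidences that can prevent power from being nearly proportional to weight. Third, we correct the remaining errors by adjusting the quotas. Each adjustment affects all other constituencies, but we show that the correction process is a contraction.

For equal power, the resulting bounds are optimal in the following senses.

**Theorem 3.**

*(a) There is an absolute constant $\kappa>0$ such that, for all constituency sizes, some weighted council with real local quotas has passage probability $1/2$ and gives every voter the same BPI, at least $\kappa/\sqrt N$. No voting game on $N$ voters has average BPI above $1/\sqrt N$.*

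*(b) If $n_{\min}\to\infty$ and $n_{\max}/N\to0$, the common BPI in (a) can be taken to be $(2/\pi-o(1))/\sqrt N$. No council, with any monotone yes/no rules in the constituencies, gives average BPI above $(2/\pi+o(1))/\sqrt N$.*

The upper bound in (a) is classical. The one in (b) adapts the Gaussian argument behind the "$2/\pi$ theorem" of Khot, Kindler, Mossel, and O'Donnell [9]. What is new is that it is attained with exact equality, without any bound on the ratios between constituency sizes.

The lots can be removed at a cost that does not grow with $m$, and the game can be computed.

**Theorem 4.** *Fix $\varepsilon$, and consider the construction of Theorem 2 for equal power. All constants below depend only on $\varepsilon$.*

*(a) The quotas satisfy $q_j/n_j=1/2+O(\delta)$. If $\delta$ is sufficiently small, they can be rounded to integers so that every BPI, and the passage probability, changes by a factor $1+O(\delta)$.*

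*(b) Given $\zeta\in(0,1/2)$, a randomized algorithm running in time polynomial in $N$ and $\log(1/\zeta)$ finds, with probability at least $1/2$, a council and quotas whose BPIs and passage probability are within a factor $1\pm\zeta$ of those of such a game.*

## 5 Equal Power with a Given Council

Council rules are often fixed by treaty. Whether local quotas can repair them turns out to involve the topology of the council.

The **losing complex** $\mathcal L(v)$ is the set of probability vectors in $\mathbb R^m$ whose support is a losing coalition; see Valentiner and Volić [19]. We regard the empty set as non-contractible.

**Theorem 5.** *Suppose $\mathcal L(v)$ is not contractible. Then for all constituency sizes, every target, and every $F_0\in(0,1)$, some real local quotas meet the target with passage probability $F_0$.*

In suitable coordinates, the left side of (3) is the gradient of the passage probability. Solutions are then critical points of a function that we construct. If there were none, the deformation method of minimax theory [16] would contract $\mathcal L(v)$ to a point.

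To apply the theorem, let $b(v)$ be the total dimension of the reduced homology of $\mathcal L(v)$ over $\mathbb F_2$. If $b(v)>0$, the complex is not contractible. The next lemma follows from known results on threshold complexes [14] and on substitution of complexes [2]. We include a short proof.

**Lemma 6.** *If $v$ is weighted, then $b(v)$ is the number of swings of a player of least weight. If $v$ is hierarchical, then $b(v)$ is the product of $b$ over the games at its internal nodes.*

**Corollary 7.** *The conclusion of Theorem 5 holds for every hierarchical weighted council without dummies. For equal power and $F_0=1/2$, the common BPI is at least $1/\sqrt{8mN}$, and $q_j/n_j=1/2+O(\delta)$. If $m\delta$ is sufficiently small, rounding these quotas changes every BPI by a factor $1+O(m\delta)$.*

**Two institutions.** The corollary covers the winner-take-all model of the US electoral college, with its existing weights.

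Theorem 5 also covers the double-majority rule of the 27-member EU Council. The 14 most populous states form a losing coalition $S$, but they exceed the population threshold, so $S\cup\{j\}$ is minimal winning for every other state $j$. The boundary of the simplex $S\cup\{j\}$ is then a cycle of $\mathcal L(v)$ containing the maximal face $S$. Such a cycle is not a boundary, so $b(v)>0$.

**A council that cannot meet every target.** Some hypothesis on the council is needed. Take the minimal winning coalitions $\{1,2\}$, $\{1,3\}$, and $\{2,4\}$, whose losing complex is a path. Fix the constituency sizes and $F_0$.

Suppose that targets with $a$ tending to $(0,0,1,1)/\sqrt2$ could be met. By compactness and (2), some $p$ would give positive power to constituencies 3 and 4 only. But $\partial_3F=p_1(1-p_2)$ and $\partial_4F=p_2(1-p_1)$, so all four coordinates of $p$ would lie in $(0,1)$. Constituency 1 would then have positive power too.

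## 6 Conclusion

The interaction between constituencies that complicates BPI in unbalanced games also makes equal power attainable. With real local quotas, it is attainable under any weighted hierarchy without dummies. With a designed council, it costs at most a constant factor relative to a referendum.

These results concern the usual model of independent, unbiased votes. Our rules pass motions with probability $1/2$, but they do not treat yes and no symmetrically. We have not optimized $\kappa$, and its best value is open. Theorem 5 is an existence result, and we do not know whether its quotas can be found efficiently.

# Supplementary Material

## A Proof of Lemma 1

Write the votes as independent signs, with sum $Z$. Let $g(Z)\in[0,1]$ be the quota rule with $\mathbb Eg=p$. Each sign has correlation $h_n(p)/2$ with $g$, so
$$M(p):=\mathbb E[Zg]=n\,h_n(p)/2.$$

**(a)** A quota rule puts its mass on the largest values of $Z$. Hence $M(p)$ is the maximum of $\mathbb E[Zg']$ over all $[0,1]$-valued $g'$ of mean $p$. Equivalently, it is the integral of the quantile function of $Z$ over $[1-p,1]$. The stated shape follows, and
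$$\gamma(n)=\frac{\mathbb E|Z|}{n}=2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$
The bounds on $\gamma(n)$ are the standard central binomial estimates.

**(b)** The lower bound is concavity. For the upper bound, let $p>0$, let $Z'$ be the sum of $n-1$ of the signs, and let $z_0$ be the least value of $Z$ at which $g>0$. By symmetry among voters,
$$\mathbb E[Z^2g]=np+\frac n2\,\mathbb E\big[Z'\,(g(Z'+1)-g(Z'-1))\big]\le np+(z_0+1)M(p).$$
Here we used that the difference is nonnegative, has mean $h_n(p)$, and vanishes unless $Z'\le z_0+1$.

Put $A=M(p)/p$. Then $A\ge z_0$, and concavity gives $A\ge\mathbb E|Z|\ge\max\{1,\sqrt{n/2}\}$. Thus $\mathbb E[Z^2g]\le4pA^2$. The quota rule of mean $tp$ is pointwise at most $g$, so Cauchy–Schwarz gives
$$M(tp)\le\sqrt{tp\cdot4pA^2}=2\sqrt t\,M(p).$$

**(c)** With $A=M(p)/p$, Jensen's inequality gives $e^{sA}\le\mathbb E[e^{sZ}g]/p\le e^{ns^2/2}/p$. Taking $s=A/n$ yields $A\le\sqrt{2n\ln(1/p)}$. ∎

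## B Proof of Theorem 2

Fix a rational $\eta\in(0,1/20]$ with $e^{-9\eta}\ge1-\varepsilon$. Let $K\ge8$ be an integer, to be taken sufficiently large in terms of $\eta$. In this appendix, the constants $c,C>0$ and those in $O(\cdot)$ may depend on $\eta$, but not on $K$ or the instance.

By concavity, $H_j$ is strictly increasing on the part of $[0,1/2]$ where it is below $1$. All inverses of $H_j$ are taken there.

### B.1 The floor

Put $s=1/\|a\|_\infty$, $b_j=sa_j\le1$, and $\omega(x)=1/(1+x/K)$. Starting from $U_0=0$, define for $j=1,\dots,m$
$$\nu_j=\max\{b_j,\omega(U_{j-1})\},\qquad H_j(u_j)=\frac{b_j}{2\nu_j},\qquad U_j=U_{j-1}+u_j.$$
Thus $\nu_j\le1$ and $u_j<1/2$. Write $U=U_m$.

### B.2 The case $U<K$

Use the unanimity council, and write $y_j=1-p_j$. When $F=\prod_j(1-y_j)=1/2$, the left side of (3) equals
$$k_j(y_j):=\frac{H_j(y_j)}{2(1-y_j)}.$$
The function $k_j$ is an increasing homeomorphism from $[0,1/2]$ to $[0,1]$. For $\lambda\in[0,s]$, set $y_j=k_j^{-1}(\lambda a_j)$. Then $F=1$ at $\lambda=0$. At $\lambda=s$, some $y_j$ equals $1/2$, so $F\le1/2$. Hence some $\lambda>0$ gives $F=1/2$ and solves (3).

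Let $t=4\lambda/s$. If $t\le1$, then
$$H_j(y_j)\le2\lambda a_j=tb_j/2\le tH_j(u_j)\le H_j(tu_j).$$
So $y_j\le tu_j$, and $1/2\le\sum_jy_j\le tK$. Whether or not $t\le1$, we conclude that
$$\lambda\ge\frac{s}{8K}\ge\frac{1}{\sqrt{1+64K^2\|a\|_\infty^2}}.$$
This proves the theorem in this case. From now on, $U\ge K$.

### B.3 The weights

Put
$$V=\sum_ju_j\nu_j^2,\qquad L=\frac{1+U/K}{\eta},\qquad\sigma_0=L\sqrt V.$$
For $x\in[U_{j-1},U_j]$ we have $\omega(x)\le\omega(U_{j-1})\le2\omega(x)$. Integrating $\omega^2$ gives
$$K/2\le\sum_ju_j\,\omega(U_{j-1})^2\le4K,\qquad\text{so}\qquad V\ge K/2.\tag{4}$$

Choose the weights independently, with $w_j$ uniform on the $\ell_j=\lfloor\eta L\nu_j\rfloor+1$ consecutive integers starting at $\lceil L\nu_j\rceil$. Since $L\nu_j\ge1/\eta$, we have $\ell_j\ge2$ and
$$L\nu_j\le w_j\le e^{2\eta}L\nu_j\le2L=O(m).$$
Set $\Delta=2L/\sigma_0=2/\sqrt V$. Then $w_j/\sigma_0\le\Delta\le1$ and $\Delta=O(K^{-1/2})$. Define
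$$\Psi(\xi)=\exp\Big(1-\sum_ju_j\sin^2(w_j\xi/2)\Big).$$
The next claim averages a Fourier bound over random weights, a device familiar from random integer partitioning [4].

**Claim 1.** *With probability at least $1/2$,*
$$\int_{-\pi}^{\pi}|\xi|^k\,\Psi(\xi)\,d\xi\le C\sigma_0^{-k-1}\qquad(k=0,1,2,3).\tag{5}$$

*Proof.* Let $w$ be uniform on $\ell\ge2$ consecutive integers, and let $|\xi|\le\pi$. If $\ell|\xi|\ge2\pi$, summing a geometric series gives $|\mathbb Ee^{iw\xi}|\le\pi/(\ell|\xi|)\le1/2$. Otherwise, pairing values that differ by $d=\lfloor\ell/2\rfloor$ gives
$$|\mathbb Ee^{iw\xi}|\le1-\tfrac23(1-\cos(d\xi/2))\le1-c\ell^2\xi^2.$$
Consequently $\mathbb E\sin^2(w_j\xi/2)\ge c\min\{1,L^2\nu_j^2\xi^2\}$. Using independence and $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
$$\mathbb E\Psi(\xi)\le e^{1-cQ(L|\xi|)},\qquad Q(t)=\sum_ju_j\min\{1,\nu_j^2t^2\}.$$

For $t\le1$, we have $Q(t)=Vt^2$. Now let $1\le t\le\pi L$, so that $Q(t)\ge V$. Every $j$ with $U_{j-1}\le K(t-1)$ has $\nu_jt\ge1$, so $Q(t)\ge\min\{U,K(t-1)\}$. Also $t\le\pi L\le2\pi U/\eta$. Together these give $Q(t)\ge c(V+t)$. Therefore
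$$\mathbb E\int_{-\pi}^{\pi}(1+\sigma_0|\xi|)^3\Psi\,d\xi\le\frac CL\int_0^\infty(1+\sqrt Vt)^3\big(e^{-cVt^2}+e^{-c(V+t)}\big)\,dt\le\frac C{\sigma_0}.$$
Markov's inequality completes the proof. ∎

Fix weights that satisfy (5).

### B.4 Power is nearly proportional to weight

Let $B$ be the box of all $p\in[0,1/2]^m$ with
$$b_j/(2\nu_j)\le H_j(p_j)\le b_j/\nu_j\quad\text{for all }j.$$
By Lemma 1(b), $u_j\le p_j\le16u_j$ on $B$.

Let $W$ be the total weight of the approving constituencies, with mean $\mu$ and variance $\sigma^2$. On $B$,
$$\sigma_0^2/2\le\sigma^2\le\sum_jp_jw_j^2\le64\sigma_0^2.\tag{6}$$
For an integer council quota $\theta$, put
$$\rho=\Pr(W=\theta),\qquad D_j=\partial_jF/w_j-\rho.$$

**Claim 2.** *The following hold on $B$, uniformly in $\theta$.*

*(i) $\rho\le C/\sigma_0$ and $|D_j|\le Cw_j/\sigma_0^2$.*

*(ii) If $F=1/2$, then $\rho=(1+O(\sqrt\Delta))/(\sigma\sqrt{2\pi})$.*

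*(iii) Let a prime denote differentiation in a direction $p'$ with $|p_j'|\le p_j$ for all $j$, and put $J=1+|\mu'|/\sigma_0$. Then*
$$|F'-\rho\mu'|\le C,\qquad|\rho'|\le CJ/\sigma_0,\qquad|D_j'|\le CJw_j/\sigma_0^2.$$

*Proof.* Let $\phi_j(\xi)=1-p_j+p_je^{iw_j\xi}$ and $\psi_I=\prod_{l\in I}\phi_l$. Since
$$|\phi_j|^2=1-4p_j(1-p_j)\sin^2(w_j\xi/2)\le\exp\big(-2u_j\sin^2(w_j\xi/2)\big),$$
we have $|\psi_I|\le\Psi$ whenever $I$ omits at most two indices.

Now $\partial_jF$ is the probability that the other approving constituencies have total weight in $\{\theta-w_j,\dots,\theta-1\}$. Put $\chi_j(\xi)=w_j^{-1}\sum_{y=1}^{w_j}e^{iy\xi}$. Fourier inversion gives
$$\rho=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta\xi}\psi_{[m]}\,d\xi,\qquad D_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta\xi}\psi_{[m]\setminus j}\,(\chi_j-\phi_j)\,d\xi.\tag{7}$$
Since $|\chi_j-\phi_j|\le2w_j|\xi|$, part (i) follows from (5).

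For (ii), the Berry–Esseen theorem bounds the uniform distance between the distribution function of $(W-\mu)/\sigma$ and the standard normal one by $C\max_jw_j/\sigma=O(\Delta)$. So $F=1/2$ implies $(\theta-1-\mu)/\sigma=O(\Delta)$. Take $k=\lceil\sqrt\Delta\,\sigma\rceil$. Since $1/\sigma=O(\Delta)$,
$$\Pr(\theta\le W<\theta+k)=\frac{k}{\sigma\sqrt{2\pi}}+O(\Delta).$$
By Fourier inversion and (5), consecutive point probabilities of $W$ differ by at most $C/\sigma_0^2$. The left side is therefore $k\rho+O(k^2/\sigma_0^2)=k\rho+O(\Delta)$. Dividing by $k$ proves (ii).

For (iii), we have $F'-\rho\mu'=\sum_jp_j'w_jD_j$, which is bounded by (i) and (6). Next, let $I=[m]$ or $I=[m]\setminus j$. Then
$$\psi_I'=\sum_{l\in I}p_l'\,(e^{iw_l\xi}-1)\,\psi_{I\setminus l},\qquad\big|e^{iw_l\xi}-1-iw_l\xi\,\phi_l\big|\le w_l^2\xi^2.$$
Since $|\sum_{l\in I}p_l'w_l|\le|\mu'|+\sigma_0$, it follows that
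$$|\psi_I'|\le(J\sigma_0|\xi|+64\sigma_0^2\xi^2)\,\Psi.$$
Differentiate (7), and apply this bound, $|\phi_j'|\le w_j|\xi|$, and (5). ∎

### B.5 The contraction

Let $r_j=Lb_j/w_j$. For $x\in[-\eta,\eta]^m$ and $z\in[-2\eta,2\eta]$, define $p(x,z)$ by
$$H_j(p_j)=r_j\,e^{x_j+z-4\eta}.$$
Then
$$e^{-9\eta}\,b_j/\nu_j\le H_j(p_j)\le e^{-\eta}\,b_j/\nu_j,\tag{8}$$
so $p(x,z)\in B$. In this range, almost everywhere,
$$1\le\frac{d\ln p_j}{d\ln H_j}\le\frac{15}{\eta}.\tag{9}$$
The lower bound is concavity. For the upper bound, let $p^*=\min\{16p_j,1/2\}$. Lemma 1(b) and (8) give $H_j(p^*)\ge e^\eta H_j(p_j)$. By concavity, $H_j'(p_j)\ge\eta H_j(p_j)/(15p_j)$.

**The council quota.** Let $\mu^\circ$ be the mean of $W$ at $p(0,0)$, and set $\theta=\lceil\mu^\circ\rceil$. We have
$$\mu^\circ\ge\sum_jw_ju_j\ge LV=\sigma_0\sqrt V.$$
By (9), for every $x$, we have $\mu\ge e^\eta\mu^\circ$ at $z=2\eta$, and $\mu\le e^{-\eta}\mu^\circ$ at $z=-2\eta$. For large $K$, Chebyshev's inequality with (4) and (6) gives $F>1/2$ in the first case and $F<1/2$ in the second.

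In particular, the council is not constant, so $F$ is strictly increasing in $z$. There is thus a unique $z(x)$ at which $F=1/2$. Monotonicity also gives
$$|z(x)-z(\tilde x)|\le\|x-\tilde x\|_\infty,$$
since otherwise one of the two vectors $p$ would exceed the other in every coordinate.

**The correction map.** Evaluating at $p(x,z(x))$, define
$$T_j(x)=-\ln(1+D_j/\rho).$$
For large $K$, Claim 2 gives $\rho\ge c/\sigma_0$ and $|D_j/\rho|\le C\Delta$. Hence $T$ maps $[-\eta,\eta]^m$ to itself.

Move $x$ along a segment at unit speed in the maximum norm. By (9), $p$ follows a Lipschitz path with $|p_j'|\le(30/\eta)p_j$ almost everywhere. Along it $F'=0$, so Claim 2(iii), after rescaling the direction, gives $|\mu'|\le C/\rho\le C\sigma_0$. The other two estimates in Claim 2(iii) then give
$$|T_j'|\le C\left(\frac{|D_j'|}{\rho}+\frac{|D_j||\rho'|}{\rho^2}\right)\le C\Delta.$$
For large $K$, the map $T$ is therefore a contraction with constant $1/2$, and has a fixed point.

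For every $x$, the definitions give
$$H_j(p_j)\,\partial_jF=Ls\rho\,e^{z(x)-4\eta}\,a_j\,e^{x_j-T_j(x)}.\tag{10}$$
At the fixed point, this is (3), with $\lambda\ge e^{-6\eta}Ls\rho$.

**The efficiency.** Split the variance according to whether $\nu_j=b_j$. Use $p_j(1-p_j)\le1/4$ for those indices, and $p_j\le16u_j$ with (4) for the others. This gives
$$\sigma^2\le e^{4\eta}L^2(s^2/4+64K).$$
For large $K$, Claim 2(ii) gives $\rho\ge e^{-\eta}/(\sigma\sqrt{2\pi})$. Hence
$$\lambda\ge\frac{e^{-9\eta}\sqrt{2/\pi}}{\sqrt{1+256K\|a\|_\infty^2}}.$$
Since $K$ depends only on $\varepsilon$, the theorem follows. ∎

## C Proof of Theorem 3

**Lower bounds.** Put $\Gamma^2=\sum_j\gamma_j^{-2}$. For equal power, $a_j=1/(\gamma_j\Gamma)$ and the common BPI is $\lambda/\Gamma$. Lemma 1(a) gives
$$N\le\Gamma^2\le2N,\qquad\frac1{2N}\le a_j^2\le\frac{2n_{\max}}N.\tag{11}$$
For (a), apply Theorem 2 with $\varepsilon=1/2$ and $\|a\|_\infty\le1$. In (b), we have $\Gamma^2\sim\pi N/2$ and $\|a\|_\infty\to0$. Let $\varepsilon$ tend to zero sufficiently slowly.

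**Upper bounds.** Let $Z_j$ be the sum of the signed votes in constituency $j$, let $Z=\sum_jZ_j$, and let $O\in\{-1,1\}$ be the outcome. The sum of all BPIs is $\mathbb E[OZ]\le\sqrt N$, which proves (a).

For (b), let $Y_j\in\{0,1\}$ be the decision of constituency $j$, and put $A_j=\mathbb E[Z_j\mid Y_j]$. The $A_j$ are independent and centered. Since $O$ depends only on the $Y_j$,
$$\mathbb E[OZ]\le\mathbb E\Big|\sum_jA_j\Big|.$$
If $Y_j$ is constant, then $A_j=0$. Otherwise, with $p=\mathbb EY_j$ and $M$ as in Appendix A,
$$\operatorname{Var}A_j=\frac{(\mathbb E[Z_jY_j])^2}{p(1-p)}\le\frac{M(p)^2}{p(1-p)}.$$

We claim that this is at most $(2/\pi+o(1))n_j$, uniformly in $p$. Near $p=0$ and $p=1$, this follows from Lemma 1(c) and symmetry. Elsewhere, the central limit theorem gives $M(p)/\sqrt{n_j}\to\varphi(t)$ uniformly, where $p=\Phi(t)$ and $\varphi,\Phi$ are the standard normal density and distribution function. Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$. This rearranges to $\varphi(t)^2\le(2/\pi)p(1-p)$, proving the claim.

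By Jensen's inequality, $\sum_j\mathbb E|A_j|^3\le C\sum_jn_j^{3/2}=o(N^{3/2})$. Lindeberg's replacement argument therefore shows that replacing the $A_j$ by independent Gaussians of the same variances changes $\mathbb Ef(\sum_jA_j/\sqrt N)$ by $o(1)$, for any fixed $f$ with bounded third derivative. Approximating $|x|$ uniformly by such functions gives
$$\mathbb E\Big|\sum_jA_j\Big|\le\sqrt{\frac2\pi\sum_j\operatorname{Var}A_j}+o(\sqrt N)\le\Big(\frac2\pi+o(1)\Big)\sqrt N.\qquad∎$$

## D Proof of Theorem 4

Constants may now depend on $K$, and hence only on $\varepsilon$.

**Rounding one quota.** Suppose that $H_j(p_j)\ge c/N$. By symmetry, assume $p_j\le1/2$. Lemma 1(b) gives $p_j\ge H_j(p_j)^2/8$, so $\ln(1/p_j)=O(\ln 2N)$. Hoeffding's inequality then gives $q_j/n_j=1/2+O(\delta)$.

Let $q=\lfloor q_j\rfloor$ and $\bar p=\Pr(X_j\ge q)\ge p_j$. Then $q\ge n_j/2$. By Lemma 1(c),
$$\Pr(X_j=q)\le\frac{2q}{n_j}\Pr(X_j=q)=h_{n_j}(\bar p)=O(\delta)\,\bar p.$$
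So for small $\delta$, rounding $q_j$ in either direction changes both $p_j$ and $1-p_j$ by a factor $1+O(\delta)$. The same holds for $H_j$, and at all intermediate quotas, because concavity gives $|H_j'(p)|\le H_j(p)/\min\{p,1-p\}$.

**(a)** By (3), Theorem 2, and (11), we have $H_j(p_j)\ge\lambda a_j\ge c/\sqrt N$. The preceding estimates therefore apply.

For the unanimity council, $\sum_jy_j\le\ln2$. Any rounding thus changes every product of factors $1-y_j$ by a factor $1+O(\delta)$, which suffices.

For the other council, round the quotas one at a time. Choose each direction so that the change in $w_jp_j$ opposes the accumulated change in $\mu$. The final change in $\mu$ is then $O(\delta\max_jw_j)=O(\delta\sigma_0)$.

By (8), the segment from the old $p$ to the new one stays in $B$ when $\delta$ is small. Integrating Claim 2(iii) along it shows that $F$ changes by $O(\delta)$, and that $\rho$ and $D_j$ change by $O(\delta/\sigma_0)$. Initially $\partial_jF/w_j=\rho+D_j\ge c/\sigma_0$. Both factors in (1) therefore change by a factor $1+O(\delta)$.

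**(b)** Tabulate the piecewise linear functions $H_j$, whose breakpoints and values there are rationals with $O(N)$ bits. The numbers $b_j=\min_l\gamma_l/\gamma_j$ are also rational. Each step of B.1 is piecewise affine in $U_{j-1}$, so the recursion can be performed exactly in polynomial time. If $U<K$, solve B.2 by bisection on $\lambda/s$.

Otherwise, draw the weights. (The failure probability in Claim 1 can be made smaller by enlarging $C$, which allows for sampling with random bits.) Iterate $T$ from $x=0$. To evaluate $T$, find $z(x)$ by bisection. This is well conditioned, since $dF/dz\ge F(1-F)$ by (2) and (9). Compute $F$, $\rho$, and each $\partial_jF$ by dynamic programming over the $O(m^2)$ possible total weights.

When (5) holds, $\rho$ and all $p_j$ at the iterates are at least inverse polynomial in $N$. Each evaluation to accuracy $c\zeta$ thus takes polynomial time. Because $T$ is a $1/2$-contraction, $O(\log(1/\zeta))$ such evaluations reach a point within $O(c\zeta)$ of the fixed point. By (10) and the derivative bounds of B.5, a sufficiently small $c$ gives the required accuracy. If (5) fails, the algorithm stops at the same time limit. ∎

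## E Proofs for a Given Council

### Proof of Theorem 5

Let $P_j$ solve $P_j'=H_j(P_j)$ with $P_j(0)=1/2$. By Lemma 1(a), it is an increasing bijection from $\mathbb R$ to $(0,1)$ with Lipschitz derivative. Put
$$G(t)=F(P_1(t_1),\dots,P_m(t_m)).$$
Then $\partial_jG=H_j\,\partial_jF$, and $\sum_j\partial_jG>0$ by (2).

As $y$ increases, $G(t-y\mathbf1)$ decreases strictly from $1$ to $0$. Define $\Lambda(t)$ by $G(t-\Lambda(t)\mathbf1)=F_0$. The implicit function theorem gives
$$\nabla\Lambda(t)=\frac{\nabla G}{\sum_j\partial_jG}\big(t-\Lambda(t)\mathbf1\big),\tag{12}$$
which is bounded and locally Lipschitz.

**A piecewise linear approximation.** Let
$$\hat v(t)=\max_{S\text{ winning}}\ \min_{j\in S}t_j.$$
The coalition $\{j:t_j\ge\hat v(t)\}$ wins, and $\{j:t_j>\hat v(t)\}$ loses. Choose $R>0$ with $\sum_j(1-P_j(R))<1-F_0$ and $\sum_jP_j(-R)<F_0$. By the union bound, $G(t-y\mathbf1)$ exceeds $F_0$ at $y=\hat v(t)-R$, and is below $F_0$ at $y=\hat v(t)+R$. Thus $|\Lambda-\hat v|<R$ everywhere.

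Let $\alpha=a/\|a\|_1$, and define
$$g(t)=\Lambda(t)-\alpha\cdot t,\qquad\Omega=\{t:g(t)<-R\}.$$
For $t\in\Omega$, we have $\hat v(t)<\alpha\cdot t\le\max_jt_j$. The positive part of $t-\hat v(t)\mathbf1$ is therefore nonzero, and its support is losing. Normalizing it to sum to one defines a continuous map $r:\Omega\to\mathcal L(v)$.

Conversely, every $x\in\mathcal L(v)$ has $\hat v(x)=0$. Choose $A>2R/\min_j\alpha_j$. Then $Ax\in\Omega$ and $r(Ax)=x$.

**The deformation.** Suppose that $\|\nabla g\|\ge\zeta>0$ everywhere. The flow $\Theta_y$ of $-\nabla g$ is continuous, exists for all times $y\ge0$, and satisfies $g(\Theta_yt)\le g(t)-\zeta^2y$. It preserves $\Omega$. For some time $Y$, it maps the whole cube $[0,A]^m$ into $\Omega$. In particular, $\mathcal L(v)$ is nonempty.

Consider the homotopy $x\mapsto r(\Theta_y(Ax))$ for $0\le y\le Y$, followed by $x\mapsto r(\Theta_Y(yAx))$ as $y$ decreases from $1$ to $0$. It joins the identity of $\mathcal L(v)$ to a constant map, contrary to hypothesis.

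**Passing to the limit.** Hence $\nabla\Lambda\to\alpha$ along some sequence. By (12), there are points $p$ with $F(p)=F_0$ at which the vector $(H_j\,\partial_jF)_j$, normalized to sum to one, tends to $\alpha$. Pass to a subsequence converging in $[0,1]^m$. By (2), the normalizing sum is at least $2F_0(1-F_0)$. The limit therefore satisfies (3) with $\lambda>0$. ∎

### Proof of Lemma 6

Let $\mathcal C(v)$ be the $\mathbb F_2$-vector space spanned by the losing coalitions, including $\emptyset$, with boundary map $S\mapsto\sum_{j\in S}(S\setminus j)$. Its homology has dimension $b(v)$.

Fix a player $i$. Let $\mathcal A$ be spanned by the losing coalitions that omit $i$. Let $\mathcal A_0\subseteq\mathcal A$ be spanned by those that still lose when $i$ joins. Both are chain complexes, and $\mathcal A/\mathcal A_0$ has the swings of $i$ as a basis.

Let $v'$ be obtained by substituting a game $u$, on new players, for $i$. Write a coalition of $v'$ as $S\cup T$, with $T$ consisting of new players. It loses exactly when $S\cup\{i\}$ loses in $v$, or when $S$ is a swing of $i$ and $T$ loses in $u$.

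Coalitions of the first kind span the tensor product of $\mathcal A_0$ with the augmented chain complex of a full simplex. This subcomplex has zero homology. The quotient is $(\mathcal A/\mathcal A_0)\otimes\mathcal C(u)$. By the long exact sequence and the Künneth formula,
$$b(v')=\dim H_*(\mathcal A/\mathcal A_0)\cdot b(u).$$
Taking $u$ to be the one-player game, for which $b(u)=1$, shows that $\dim H_*(\mathcal A/\mathcal A_0)=b(v)$. Thus $b(v')=b(v)b(u)$, and induction gives the statement about hierarchies.

If $v$ is weighted, choose $i$ of least weight. For any swing $S$ of $i$ and any $j\in S$, the coalition $(S\setminus j)\cup\{i\}$ weighs at most as much as $S$, so it loses. The boundary map of $\mathcal A/\mathcal A_0$ is therefore zero, and $b(v)$ is the number of swings of $i$. ∎

### Proof of Corollary 7

If a child were a dummy in the game at some internal node, all constituencies below it would be dummies in the council. So none of these games has a dummy. Lemma 6 gives $b(v)>0$, and Theorem 5 applies.

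For common power $\beta$ and $F_0=1/2$, inequality (2) gives
$$\frac12\le\beta\sum_j\gamma_j^{-1}\le\beta\sqrt{2mN}.$$
This is the stated lower bound. It also gives $H_j(p_j)\ge\beta\ge1/(\sqrt8\,N)$, so the one-quota estimates of Appendix D apply. Finally, $\partial_jF$ is a sum of products of $m-1$ factors, each of the form $p_l$ or $1-p_l$. Rounding changes each factor by a factor $1+O(\delta)$. By (1), it changes each BPI by a factor $1+O(m\delta)$ when $m\delta$ is small. ∎
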